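\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Reusing Dummy Downloads: A Square-Root Law for Deceptive Retrieval from One Memoryless Database}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In deceptive information retrieval (DIR), a user sends dummy queries to mislead databases that keep no history, and discards the answers. We ask what these answers are worth when a file stays valid until its next update. We consider one database with $K$ files, each of which is updated $\delta$ times per request on average. The user is told which files change, and must recover the current version of each required file immediately and without error. At every retrieval, the database's posterior probability of the required file must be at most $e^{-\epsilon}/K$. Without reuse, this costs at least $e^\epsilon K$ files per request. With reuse, we show that for fixed $\delta>0$ and $\epsilon\geq0$ it costs at most $\sqrt{e^\epsilon\delta K}+O(1)$. This is optimal up to the additive constant among linear schemes and schemes that cache each file separately. No scheme improves the leading term by more than a factor of $\sqrt2$, even with unlimited memory and nonlinear coding. If the real queries must be private on their own, the optimal cost in the same two classes is $(2+o(1))\sqrt{\delta K}$, again within a factor of $\sqrt2$ of a bound for all schemes. Thus, in this model, making the database predict incorrectly at every retrieval is cheaper than privacy when $K$ is large.
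\end{abstract}

\section{Introduction}

Private information retrieval (PIR) hides the index of a required file from the databases that store it \cite{original,PIR}. Deceptive information retrieval (DIR), introduced by Vithana and Ulukus \cite{DIR}, asks that the databases do worse than a random guess. The user sends a real query when a file is needed, and dummy queries at other times. A database keeps no history and knows only the statistics of the combined traffic, so the dummy queries distort its interpretation of the real ones. The scheme in \cite{DIR} needs at least two non-colluding databases, and no converse is given there.

The files in \cite{DIR} are independent from one time instance to the next. An answer to a dummy query is therefore obsolete when the next request arrives. The authors suggest that such answers might still be useful to a user who accepts outdated files. We study a different possibility. If only some of the files change between requests, old answers still carry information about the \emph{current} files, and the database has forgotten what that information is. How much download can this save, with no loss of freshness?

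We answer this question for one database, where the cost without reuse is linear in the number of files $K$. With reuse, the optimal cost is of the order of the square root of the number of updates per request. Our scheme sends only sums of a fixed number of files. A real sum contains the required file, and a dummy sum avoids it. The dummy sums teach the database that the files in a sum are unlikely to be wanted. Each of them also replaces an expired file in the user's cache, and the cache is what makes the real sums decodable. The same download thus pays for both deception and side information.

The main work is in the converse, since the user may keep arbitrary coded information about all past versions of the files. We measure this information by its sensitivity to each current file. Updates force the user to keep downloading in proportion to the total sensitivity, while a small total sensitivity forces the answers to be long or the dummy queries to be frequent. This gives the order of growth for all schemes. It also gives the leading constant for linear schemes and for schemes that cache each file separately.

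The closest result in PIR is due to Kadhe et al.\ \cite{sideinfo}. They show that one database and $M$ secretly cached files lead to a cost of $\lceil K/(M+1)\rceil$, and we use their partition-and-code query in our private scheme. There, as in cache-aided PIR \cite{cache} and private updating \cite{updating}, the form of the side information is prescribed and the user does not pay to maintain it. Offline/online PIR \cite{offline} downloads hints ahead of the requests, and \cite{incremental} maintains such hints under updates. The lower bounds in \cite{offline,yeo} relate the size of the hint to the number of entries read by the server. Here the user's storage is unlimited, and the obstacle is that information expires. Dummy queries as a privacy tool are studied in \cite{forgery,toledo}. Our sharp constants use an inequality for exact-repair regenerating codes, due to Prakash and Krishnan \cite{PK} for linear codes and to Tian \cite{Tian} for arbitrary codes. We prove the variant that we need in the Appendix.

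\section{Problem Formulation and System Model}\label{model}

A database holds $K$ independent files $W_1,\dotsc,W_K$, each uniform on $\mathbb{F}_q^L$. Entropies are in $q$-ary units. We write $[K]=\{1,\dotsc,K\}$, $W_T=(W_j)_{j\in T}$, $W=W_{[K]}$ and $W_{-j}=W_{[K]\setminus\{j\}}$.

The system runs for $n$ independent \emph{events}. Let $\delta>0$ and $\lambda=1/(1+\delta K)$. For each $k\in[K]$, an event is a \emph{request} for file $k$ with probability $\lambda/K$, and an \emph{update} of file $k$ with probability $\lambda\delta$. This is the order in which events occur if requests arrive at Poisson rate $1$ and each file changes at Poisson rate $\delta$. An update overwrites the file with a fresh independent uniform value. The user is told the index of the updated file, but not its content.

The user starts with no information about the files. At each request, the user sends one \emph{real} query. Before the first event and after any event, the user may also send any finite number of \emph{dummy} queries, each at its own time instance. As in \cite{DIR}, queries do not depend on the contents of the files. They are determined by the events so far and by the user's private randomness, which takes finitely many values. The answer to a query $u$ is a function $A_u$ of the current files, and has a length of $\ell(u)L$ symbols. The \emph{correctness} condition is that the current version of a requested file is determined by the real answer together with all earlier answers.

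Every query is associated with an index $\theta$, which the database does not see. For a real query, $\theta$ is the requested index. For a dummy query, it is the most recently requested index, or an initial uniformly random index if there has been no request. Let $\nu_k(u)$ be the expected number of times that $u$ is sent with $\theta=k$, and let $r_k(u)\leq\nu_k(u)$ be the same count restricted to real queries. Write $\nu(u)=\sum_k\nu_k(u)$ and $r(u)=\sum_kr_k(u)$.

Following \cite{DIR}, the database is \emph{memoryless}. It judges each query on its own, using the statistics of all queries, real and dummy. Its posterior is\footnote{Each transmitted query has the same weight here. This agrees with the weighting in \cite{DIR} when the number of dummy queries per request is constant.}
\begin{align}
P(\theta=k|Q=u)=\frac{\nu_k(u)}{\nu(u)}.
\end{align}

\begin{definition}[Deception]\label{defdec}
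For $\epsilon\geq0$, let $\gamma=e^\epsilon K$. A scheme is deceptive at level $\epsilon$ if
\begin{align}\label{dec}
P(\theta=k|Q=u)\leq\frac1\gamma\qquad\text{whenever } r_k(u)>0.
\end{align}
\end{definition}

For $\epsilon>0$, this makes the maximum a posteriori (MAP) prediction incorrect at every request, so the deception metric of \cite{DIR} takes its largest possible value $1/K$. We ask for \eqref{dec} because an incorrect MAP prediction alone says little. A user who asks for $W_\theta$ openly and then twice for $W_{\theta+1}$ (cyclically) defeats the MAP rule, yet leaves the required file with posterior $1/3$.

We compare deception with privacy against a database that can recognize the real queries.

\begin{definition}[Privacy]\label{defpriv}
A scheme is private if $r_k(u)$ does not depend on $k$, for every $u$.
\end{definition}

The download cost is the expected total download per expected request, measured in files,
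\begin{align}
D=\frac1{\lambda n}\sum_u\nu(u)\ell(u).
\end{align}
Let $D_{\rm dec}$ and $D_{\rm priv}$ be the limit inferior, as $n\to\infty$, of the infimum of $D$ over all $q$, all $L$ and all correct schemes that satisfy Definition~\ref{defdec} and Definition~\ref{defpriv}, respectively.

\begin{definition}[Structured schemes]
A scheme is linear if every $A_u$ is $\mathbb{F}_q$-linear. It is file-wise if, at every request, there are functions $f_1,\dotsc,f_K$ such that the values $f_j(W_j)$ on the current files can be computed from the earlier answers, and these values and the real answer determine the requested file. The functions may be nonlinear, and may depend on the events and on the user's randomness. A scheme is structured if it is linear or file-wise.
\end{definition}

We write $D^{\rm s}_{\rm dec}$ and $D^{\rm s}_{\rm priv}$ for the optimal costs among structured schemes.

\section{Main Results}

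\begin{theorem}\label{thm1}
Suppose that $\gamma\geq2\delta$ and $\lceil\sqrt{\gamma/\delta}\,\rceil\leq K-2$, which holds for fixed $\delta$ and $\epsilon$ once $K$ is large. For structured schemes,
\begin{align}\label{main1}
\sqrt{\delta\gamma}-\delta-e^\epsilon\ \leq\ D^{\rm s}_{\rm dec}\ \leq\ \sqrt{\delta\gamma}+2\delta+1,
\end{align}
and for arbitrary schemes,
\begin{align}\label{main2}
\sqrt{\delta\gamma/2}-e^\epsilon/2\ \leq\ D_{\rm dec}\ \leq\ D^{\rm s}_{\rm dec}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
For fixed $\delta>0$ and $K\to\infty$,
\begin{align}
(\sqrt2-o(1))\sqrt{\delta K}\ \leq\ D_{\rm priv}\ \leq\ D^{\rm s}_{\rm priv}=(2+o(1))\sqrt{\delta K}.
\end{align}
\end{theorem}

Both upper bounds are attained over every field with $L=1$, by schemes that are linear and file-wise.

\begin{remark}\label{noreuse}
If earlier answers are not used in decoding, then \eqref{dec} forces $D\geq\gamma$. Indeed, if $r_k(u)>0$ for exactly $s\geq1$ indices $k$, then $A_u$ determines $s$ files, so $\ell(u)\geq s$. Also, $\nu(u)\geq\gamma\max_kr_k(u)\geq\gamma r(u)/s$. Multiplying these and summing over $u$ gives the claim. In the same way, privacy without reuse costs at least $K$.
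\end{remark}

\begin{remark}
Fix $\delta$ and let $K$ be large. The theorems give $D_{\rm dec}<D_{\rm priv}$ for each fixed $e^\epsilon<2$, with no restriction on the schemes. Among structured schemes, deception is cheaper than privacy for $e^\epsilon<4$ and more expensive for $e^\epsilon>4$. The saving relies on the database being unable to recognize real queries. A database that could recognize them would narrow the request in our deceptive scheme down to about $\sqrt{\gamma/\delta}$ files.
\end{remark}

\begin{remark}\label{sourcedef}
In \cite[Definition~1]{DIR}, a query $u$ is called $\epsilon$-deceptive if, for some index $g$,
\begin{align}\label{vu}
r_g(u)=e^{-\epsilon}r_k(u),\qquad \nu_g(u)=e^{\epsilon}\nu_k(u),\qquad\text{for all }k\neq g.
\end{align}
For fixed $\epsilon>0$, Theorem~\ref{thm2} also holds when privacy is replaced by the requirement that every real query satisfies \eqref{vu}. The proofs in Sections~\ref{privscheme} and~\ref{privconverse} cover this case.
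\end{remark}

\section{Retrieval Schemes}

\subsection{Example: Six Files, $\delta=1$}

The user keeps three current files in a cache, and asks only for sums of two files. Suppose that the cache holds $W_1,W_2,W_3$ and that file $5$ is requested. The user asks for, say, $W_1+W_5$, and decodes $W_5$. Suppose that file $2$ is updated next. The user sends a dummy query that avoids file $5$, such as $W_3+W_6$, and the cache becomes $W_1,W_3,W_6$.

On average, three cached files expire per request. The cost is therefore $4$, and a quarter of the queries are real. A real query always contains $\theta$, and a dummy query never does. If all choices are uniform, the database assigns posterior $1/8$ to each of the two files in a sum, and $3/16$ to each of the other four. Its prediction is incorrect at every request. By Remark~\ref{noreuse}, a posterior of $1/8$ would cost at least $8$ without reuse.

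\subsection{Deceptive Scheme for Arbitrary $K$}

Let $m=\lceil\sqrt{\gamma/\delta}\,\rceil$, so that $2\leq m\leq K-2$. At the start, the user picks a uniformly random set $C$ of $m+1$ files and downloads them one at a time. Every later query is an unordered set $B\subset[K]$ of size $m$, and is answered by $\sum_{j\in B}W_j$. All choices below are uniform.
\begin{enumerate}
\item \textbf{Request for file $k$:} The user forms $B$ from $k$ and $m-1$ elements of $C\setminus\{k\}$. Subtracting the cached files from the answer gives $W_k$. The cache is unchanged.
\item \textbf{Update of a file $j\in C$:} The user removes $j$ from $C$ and picks $j'\notin C\cup\{\theta\}$. The dummy query $B$ consists of $j'$ and $m-1$ elements of $C\setminus\{\theta\}$. The user decodes $W_{j'}$ and adds $j'$ to $C$.
\end{enumerate}
The cache holds $m+1$ current files before every event, so the scheme is correct. In expectation, these steps send $\lambda n$ real queries and $\lambda n\delta(m+1)$ dummy queries. The law of the whole process is invariant under permutations of the files, and a query $B$ contains $\theta$ exactly when it is real. Hence, for every $m$-set $B$ and every $k\in B$,
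\begin{align}
\nu(B)=\frac{\lambda n(1+\delta(m+1))}{\binom Km},\qquad \nu_k(B)=r_k(B)=\frac{\lambda n}{m\binom Km},
\end{align}
while $r_k(B)=0$ for $k\notin B$. The initial queries are never real. The posterior of the required file is therefore always
\begin{align}
\frac1{m(1+\delta(m+1))}\leq\frac1{\delta m^2}\leq\frac1\gamma.
\end{align}
As $n\to\infty$, the cost tends to $1+\delta(m+1)\leq\sqrt{\delta\gamma}+2\delta+1$. This is the upper bound in \eqref{main1}.

\subsection{Private Scheme for Arbitrary $K$}\label{privscheme}

Let $m=\lceil\sqrt{K/\delta}\,\rceil$, and add all-zero files so that there are $m\lceil K/m\rceil$ files in total. The user fixes a uniformly random set $C$ of $m$ files, downloads them, and downloads each again whenever it is updated. These dummy queries do not depend on the requested indices.

The real query is that of \cite{sideinfo}. For a request $k$, the user forms a block from $k$ and $m-1$ random elements of $C\setminus\{k\}$, and splits the other files uniformly into blocks of size $m$. The query is the unordered partition, and the answer lists the sum of each block. By symmetry, the companions of $k$ form a uniformly random $(m-1)$-subset of the other files. Each real query is therefore a uniform partition, even when conditioned on the entire sequence of events. The scheme is correct and private, and its limiting cost is at most
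\begin{align}
\delta m+\lceil K/m\rceil\leq2\sqrt{\delta K}+\delta+1.
\end{align}

To obtain \eqref{vu} instead, let $z=K-1+e^{-\epsilon}$. The user attaches a tag $g$ to the real query, equal to $k$ with probability $e^{-\epsilon}/z$ and to each other index in $[K]$ with probability $1/z$. Then, with probability $(e^\epsilon-e^{-\epsilon})/z$, which is at most $1$ for large $K$, the user sends a fresh uniform partition with tag $k$ as a dummy query. For a query $u$ with tag $g$, the pairs $(r_k(u),\nu_k(u))$ are now a common multiple of $(e^{-\epsilon},e^\epsilon)$ for $k=g$ and of $(1,1)$ for $k\neq g$. The added cost tends to zero as $K\to\infty$.

\section{Converse}

Let $\omega$ consist of the user's randomness and the sequence of events. It determines all queries and is independent of the contents of the files. All information quantities in this section are computed for a fixed $\omega$.

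Just before event $i$, let $W$ be the current files and let $Z$ be the list of all answers received so far. Define the \emph{sensitivities}
\begin{align}
\beta_j(i)=\frac1LI(W_j;Z|W_{-j}),\qquad M(i)=\sum_{j=1}^K\beta_j(i).
\end{align}
These depend only on the user's randomness and the events before $i$. For example, knowing $m$ files and knowing only their sum both give $M(i)=m$. For a query $u$ and a set $T\subseteq[K]$, define
\begin{align}
h_u(T)=\frac1LH(A_u|W_{T^c}).
\end{align}
This is nondecreasing in $T$ and satisfies $0\leq h_u(T)\leq\min\{|T|,\ell(u)\}$.

\subsection{The Cost of Keeping Side Information}

\begin{lemma}\label{loss}
For every $\omega$, the total download, in files, is at least the sum of $\beta_j(i)$ over all pairs $(i,j)$ such that event $i$ updates file $j$.
\end{lemma}

\begin{proof}
The quantity $I(W;Z)/L$ starts at zero and is never negative. An answer to $u$ increases it by at most $\ell(u)$. An update of file $j$ at event $i$ changes it to $I(W_{-j};Z)/L$, because the new file is independent of $(W_{-j},Z)$. This is a decrease of exactly $\beta_j(i)$.
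\end{proof}

\subsection{The Cost of Serving Many Requests with One Query}

Call a positive integer $c$ \emph{admissible} if $c=1$ or the scheme is structured. The case $c>1$ needs two preliminary lemmas.

\begin{lemma}\label{split}
In a structured scheme, for every request at an event $i$, there are functions $f_j$ with $H(f_j(W_j))\leq L\beta_j(i)$ such that the real answer and $(f_j(W_j))_{j\in[K]}$ determine the requested file.
\end{lemma}

\begin{proof}
In a file-wise scheme, $f_j(W_j)$ is a function of $Z$, so $H(f_j(W_j))=I(W_j;f_j(W_j)|W_{-j})\leq L\beta_j(i)$.

In a linear scheme, $Z$ consists of linear forms in the symbols of all versions of the files. Let $V$ be the space of forms in their span that involve only current versions. By correctness, each requested symbol is the sum of a form in the span of the real answer and a form in the span of $Z$. The latter form involves only current versions, so it lies in $V$. Let $V_j$ be the projection of $V$ onto the coordinates of file $j$, and let $f_j$ evaluate a basis of $V_j$. The values $f_j(W_j)$ determine the values $V(W)$ of all forms in $V$. Moreover, $H(f_j(W_j))=\dim V_j=I(W_j;V(W)|W_{-j})\leq L\beta_j(i)$.
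\end{proof}

\begin{lemma}\label{repair}
Let $X=(X_1,\dotsc,X_s)$ take finitely many values, and let $S_{jk}$ be a function of $X_j$ for $j\leq k$. Suppose that each $X_k$ is determined by $S_{1k},\dotsc,S_{kk}$ and $X_{k+1},\dotsc,X_s$. Then, for every integer $c\geq1$,
\begin{align}\label{repaireq}
\binom{c+1}2H(X)\leq\binom c2\sum_jH(X_j)+\sum_{j<k}H(S_{jk})+c\sum_kH(S_{kk}).
\end{align}
\end{lemma}

With equal message sizes and constant $S_{kk}$, this is the exact-repair bound of \cite{PK,Tian}. The proof of Lemma~\ref{repair} is in the Appendix.

The next lemma compares different histories that lead to the same real query.

\begin{lemma}\label{onequery}
Fix a query $u$ and a set $T\subseteq[K]$. For each $k\in T$, choose a pair $(\omega,i)$ such that event $i$ is a request for $k$ with real query $u$, and let $\beta_{jk}$ be the value of $\beta_j(i)$ for this pair. Then, for every admissible $c$,
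\begin{align}\label{oneeq}
c(c+1)h_u(T)\geq\sum_{k\in T}\Big(2c(1-\beta_{kk})-\sum_{j\in T\setminus\{k\}}\beta_{jk}\Big).
\end{align}
\end{lemma}

\begin{proof}
It is enough to prove that, for any ordering of $T$,
\begin{align}\label{ordered}
\binom{c+1}2h_u(T)\geq c\sum_{k\in T}(1-\beta_{kk})-\sum_{j,k\in T,\ j<k}\beta_{jk}.
\end{align}
Adding \eqref{ordered} for an ordering and for its reverse gives \eqref{oneeq}.

First let $c=1$. Fix $k\in T$, let $J=\{j\in T:j\leq k\}$, and let $Z_k$ be the earlier answers for the pair chosen for $k$. Then
\begin{align}
H(W_k|A_u,W_{J^c})=I(W_k;Z_k|A_u,W_{J^c})\leq I(W_J;Z_k|W_{J^c})\leq L\sum_{j\in J}\beta_{jk}.
\end{align}
The equality is correctness, and the first inequality holds because $A_u$ is a function of $W$. The second follows from the chain rule, since the independence of the files gives $I(W_j;Z_k|W_S)\leq I(W_j;Z_k|W_{-j})$ whenever $j\notin S$. The leftmost term depends only on the law of $(W,A_u)$, which is the same for all the chosen pairs. Its sum over $k\in T$ is $H(W_T|A_u,W_{T^c})=L(|T|-h_u(T))$, which proves \eqref{ordered}.

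Now let the scheme be structured, and let $f_{jk}$, $j\in[K]$, be the functions that Lemma~\ref{split} gives for the pair chosen for $k$. Conditioned on any value of $(A_u,W_{T^c})$, the files $W_T$ and the variables $S_{jk}=f_{jk}(W_j)$ satisfy the hypothesis of Lemma~\ref{repair}. Average \eqref{repaireq} over this value, and drop the conditioning on the right side. This gives
\begin{align}
\binom{c+1}2(|T|-h_u(T))\leq\binom c2|T|+\sum_{j,k\in T,\ j<k}\beta_{jk}+c\sum_{k\in T}\beta_{kk},
\end{align}
which is \eqref{ordered}.
\end{proof}

We now average over the histories. Let $r^*(u)=\max_kr_k(u)$.

\begin{lemma}\label{average}
Let $G$ be a set of event indices such that whether $i\in G$ is determined by the events before $i$, and put
\begin{align}
p_G=\frac1n\E|G|,\qquad M_G=\frac1n\E\sum_{i\in G}M(i).
\end{align}
Let $\Delta\subseteq[K]$ be a random set with $P(k\in\Delta)=x$ for all $k$, and $P(j,k\in\Delta)\leq x^2$ for all $j\neq k$. Then, for every admissible $c$,
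\begin{align}\label{aveq}
\frac{c(c+1)}{\lambda n}\sum_ur^*(u)\,\E h_u(\Delta)\geq2cx\,p_G-\Big(x^2+\frac{2cx}K\Big)M_G.
\end{align}
\end{lemma}

\begin{proof}
Fix $u$ with $r^*(u)>0$. Let $\Omega_k(u)$ be the set of pairs $(\omega,i)$ such that $i\in G$ and event $i$ is a request for $k$ with real query $u$. The sum of $P(\omega)$ over these pairs is at most $r_k(u)\leq r^*(u)$. We may therefore select, for each $k$, at most one pair from $\Omega_k(u)$, in such a way that $(\omega,i)$ is selected with probability $P(\omega)/r^*(u)$. Make these selections independently of $\Delta$, and let $T$ consist of those $k\in\Delta$ for which a pair was selected.

Given the selections, each index with a selected pair is in $T$ with probability $x$, and any two distinct indices are both in $T$ with probability at most $x^2$. Since $h_u(\Delta)\geq h_u(T)$, the expectation of \eqref{oneeq} gives
\begin{align}
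c(c+1)r^*(u)\,\E h_u(\Delta)\geq\sum_k\sum_{(\omega,i)\in\Omega_k(u)}P(\omega)\big(2cx(1-\beta_k(i))-x^2M(i)\big).
\end{align}
Sum over $u$. Event $i$ is a request for $k$ with probability $\lambda/K$, independently of the sensitivities before it and of whether $i\in G$. Using $\sum_k\beta_k(i)=M(i)$, we obtain \eqref{aveq}.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm1}}

Let $G$ contain all event indices. Event $i$ updates file $j$ with probability $\lambda\delta$, independently of $\beta_j(i)$. Lemma~\ref{loss} therefore gives
\begin{align}\label{maint}
D\geq\delta M_G.
\end{align}
By \eqref{dec}, we have $\nu(u)\geq\gamma r^*(u)$ for all $u$. Let $\Delta$ contain each file independently with probability $x$. Since $\ell(u)\geq h_u(\Delta)$, Lemma~\ref{average} gives
\begin{align}
c(c+1)D\geq\gamma\Big(2cx-\Big(x^2+\frac{2cx}K\Big)M_G\Big).
\end{align}
Put $a=\sqrt{\gamma/\delta}\geq\sqrt2$. Eliminating $M_G$ with \eqref{maint},
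\begin{align}
D\geq\frac{2cx\gamma}{c(c+1)+a^2x^2+2cxa^2/K}.
\end{align}
For an arbitrary scheme, take $c=1$ and $x=\sqrt2/a$. Using $1/(1+y)\geq1-y$,
\begin{align}
D\geq\frac{x\gamma}2\Big(1-\frac{xa^2}{2K}\Big)=\sqrt{\delta\gamma/2}-\frac{e^\epsilon}2.
\end{align}
For a structured scheme, take $c=\lceil a\rceil$ and $x=1$. Then $\frac{c(c+1)+a^2}{2c}=a+\frac12+\frac{(c-a)^2}{2c}\leq a+1$, so
\begin{align}
D\geq\frac\gamma{a+1+a^2/K}\geq\frac\gamma a\Big(1-\frac1a-\frac aK\Big)=\sqrt{\delta\gamma}-\delta-e^\epsilon.
\end{align}
Both bounds hold for all $n$, $q$ and $L$. This completes the proof of Theorem~\ref{thm1}.

\subsection{Lower Bounds in Theorem~\ref{thm2}}\label{privconverse}

We use only the inequality
\begin{align}\label{anon}
r(u)\geq(K-1)r^*(u),
\end{align}
which follows from privacy and also from \eqref{vu}. In the deceptive scheme, one download served two purposes. Here we must show that the costs of maintenance and of retrieval add. We do so by charging them to disjoint sets of updates in Lemma~\ref{loss}.

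Fix a positive integer $w$. Let $G$ consist of the indices $i\leq n-w$ such that no request occurs among the $w$ events before $i$ (or among all earlier events, if $i\leq w$). Then
\begin{align}
p_G\geq1-\eta,\qquad\text{where }\eta=\lambda w+w/n.
\end{align}
The updates at indices in $G$ contribute $\lambda n\delta M_G$ to the expectation of the sum in Lemma~\ref{loss}.

For a request at an index $i\in G$, call $i+1,\dotsc,i+w$ its \emph{window}. These windows are disjoint from $G$ and from each other. Let $u$ be the real query at $i$, let $A$ be its answer, and let $\Delta$ be the set of files updated in the window. Consider the first update of a file $j$ in the window, at an event $i'$, and let $J$ be the set of files updated earlier in the window. The answer $A$ is part of $Z$, and the new versions of the files in $J$ are independent of all the files at event $i$. Hence
\begin{align}
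\beta_j(i')\geq\frac1LI(W_j;A|W_{(J\cup\{j\})^c})=h_u(J\cup\{j\})-h_u(J).
\end{align}
These terms telescope, so the window contributes at least $h_u(\Delta)$.

The events in the window are independent of the user's randomness and of the first $i$ events. Each file belongs to $\Delta$ with probability $x=1-(1-\lambda\delta)^w$. Two given files both avoid $\Delta$ with probability $(1-2\lambda\delta)^w\leq(1-x)^2$, so they both belong to it with probability at most $x^2$. The expected number of requests outside $G$ is at most $\lambda n\eta$, and $\E h_u(\Delta)\leq xK$ for every $u$. Lemma~\ref{loss}, followed by \eqref{anon} and Lemma~\ref{average}, now gives
\begin{align}
D&\geq\delta M_G+\frac1{\lambda n}\sum_ur(u)\,\E h_u(\Delta)-\eta xK\\
&\geq\frac{2(K-1)x(1-\eta)}{c+1}-\eta xK+\Big(\delta-\frac{Kx^2+2cx}{c(c+1)}\Big)M_G.\label{last}
\end{align}

Fix an admissible $c$ and a number $0<b<\sqrt{\delta c(c+1)}$. Take $w=\lfloor b/(\lambda\delta\sqrt K)\rfloor$. As $K\to\infty$, we have $\lambda\delta\sim1/K$, so $x\sim b/\sqrt K$ and $\lambda w\to0$. The coefficient of $M_G$ in \eqref{last} is then nonnegative for large $K$, and that term can be dropped. Letting $n\to\infty$ and then $K\to\infty$, the optimal cost is at least $(2b/(c+1)-o(1))\sqrt K$. Since $b$ can be arbitrarily close to $\sqrt{\delta c(c+1)}$, it is at least
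\begin{align}
\Big(2\sqrt{\frac c{c+1}}-o(1)\Big)\sqrt{\delta K}.
\end{align}
Taking $c=1$ gives the bound for arbitrary schemes. Taking $c$ arbitrarily large gives the bound for structured schemes. This completes the proof of Theorem~\ref{thm2} and of Remark~\ref{sourcedef}.

\section{Discussion and Conclusions}

When files persist between updates, dummy downloads become side information that a memoryless database cannot track. For one database and fixed $\delta$ and $\epsilon$, this reduces the cost of both deception and privacy from order $K$ to order $\sqrt K$, and no scheme achieves a smaller order. The two requirements differ in the leading constant. A deceptive scheme can hide its real queries among the queries that refresh its cache, while a private scheme pays for the cache and for the real queries separately.

The requirement of immediate delivery, which we take from \cite{DIR}, is essential. If the user could send two unlinked queries after a request, with no update between them, then one memoryless database would act as two non-colluding ones. The two-database scheme of \cite{original} would then give privacy at cost $2$.

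We have not determined the leading constants for schemes that are neither linear nor file-wise, where a factor of $\sqrt2$ remains. Structure enters the proof only through Lemma~\ref{onequery} for $c>1$, so extending that lemma to arbitrary side information would close the gap in both theorems. Another direction is a database that remembers queries for a limited time, which lies between the model studied here and a database with full memory.

\appendix

\section{Proof of Lemma~\ref{repair}}

We include this proof because we need unequal message sizes and the terms $S_{kk}$. The first step is an entropic form of the subspace recursion in \cite{PK}. The second uses type classes, as in \cite{ChanYeung}, and covers a space by randomly permuted copies of a set, as in \cite{Ahlswede}.

\textbf{Step 1: A partition of a product space.} Let $\mathcal{Y}_1,\dotsc,\mathcal{Y}_s$ be finite sets, and let $\sigma_{jk}$ be a function on $\mathcal{Y}_j$ for $j\leq k$. Let $F$ be a function on $\mathcal{Y}=\prod_j\mathcal{Y}_j$ with at most $q^\rho$ values. Suppose that, on all of $\mathcal{Y}$, each coordinate $y_k$ is determined by $F(y)$, $(\sigma_{jk}(y_j))_{j\leq k}$ and $y_{>k}$. For a product distribution $\mu$ on $\mathcal{Y}$ and $Y\sim\mu$, write $\sigma_{jk}$ for $\sigma_{jk}(Y_j)$ and $F$ for $F(Y)$, and define
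\begin{align}
a(\mu)=\sum_jH(Y_j),\qquad b(\mu)=\sum_{j<k}H(\sigma_{jk}),\qquad d(\mu)=\sum_kH(\sigma_{kk}).
\end{align}
We claim that, for every product distribution $\mu$ and every integer $c\geq0$,
\begin{align}\label{claim}
b(\mu)+c\,d(\mu)\geq c\,a(\mu)-\binom{c+1}2\rho.
\end{align}

The case $c=0$ is trivial, so let $c\geq1$. Draw $Y\sim\mu$, and let $\mu'$ be the random product distribution whose $j$th factor is the conditional law of $Y_j$ given the observed value of $(F,Y_{>j})$. Then
\begin{align}\label{drop}
\E a(\mu')=H(Y|F)\geq a(\mu)-\rho,\qquad \E d(\mu')\leq d(\mu).
\end{align}
For each $k$, the hypothesis and the chain rule give
\begin{align}
\sum_{j\leq k}H(\sigma_{jk})&\geq H\big(Y_k,(\sigma_{jk})_{j<k}\,\big|\,F,Y_{>k}\big)\\
&\geq H(Y_k|F,Y_{>k})+\sum_{j<k}H(\sigma_{jk}|F,Y_{>j}).
\end{align}
The second line expands the variables in decreasing order of $j$, and uses that $\sigma_{j'k}$ is a function of $Y_{j'}$. Summing over $k$ gives $b(\mu)+d(\mu)\geq\E[a(\mu')+b(\mu')]$. By \eqref{drop} and the induction hypothesis,
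\begin{align}
b(\mu)+c\,d(\mu)&\geq\E\big[a(\mu')+b(\mu')+(c-1)d(\mu')\big]\\
&\geq c\,\E a(\mu')-\binom c2\rho\ \geq\ c\,a(\mu)-\binom{c+1}2\rho.
\end{align}
This proves \eqref{claim}.

\textbf{Step 2: Constructing the partition.} The hypothesis of Lemma~\ref{repair} depends only on the support of $X$. By continuity, we may therefore assume that all probabilities are rational. Let $t$ be a multiple of their denominators. Let $\mathcal{Y}_j$ be the set of sequences of length $t$ whose empirical distribution is the law of $X_j$. Let $\mathcal{C}\subseteq\mathcal{Y}$ consist of the tuples whose joint empirical distribution is the law of $X$. Then
\begin{align}
\log_q|\mathcal{Y}_j|=tH(X_j)+o(t),\qquad\log_q|\mathcal{C}|=tH(X)+o(t).
\end{align}
Let $\sigma_{jk}$ apply the function that defines $S_{jk}$ to each letter of a sequence.

For a tuple $\pi=(\pi_1,\dotsc,\pi_s)$ of permutations of the $t$ positions, let $\pi\mathcal{C}$ be obtained from $\mathcal{C}$ by applying $\pi_j$ to the $j$th sequence. If $\pi$ is uniform, each point of $\mathcal{Y}$ lies in $\pi\mathcal{C}$ with probability $p=|\mathcal{C}|/|\mathcal{Y}|$. With $\lfloor p^{-1}\ln|\mathcal{Y}|\rfloor+1$ independent choices of $\pi$, the expected number of uncovered points is less than one. Fix choices that cover $\mathcal{Y}$, and let $F(y)$ be the index of the first copy that contains $y$. We may take
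\begin{align}
\rho=t\Big(\sum_jH(X_j)-H(X)\Big)+o(t).
\end{align}

Given $F(y)$, the permutations are known and can be undone, since they commute with the letterwise maps $\sigma_{jk}$. Each position then holds a point in the support of $X$, where the hypothesis of the lemma recovers the $k$th coordinate. Thus $y_k$ is determined as required in Step~1.

Take $\mu$ uniform on $\mathcal{Y}$. Then $a(\mu)=t\sum_jH(X_j)+o(t)$. Each letter of $Y_j$ has the law of $X_j$, so $H(\sigma_{jk})\leq tH(S_{jk})$. Dividing \eqref{claim} by $t$ and letting $t\to\infty$ gives
\begin{align}
\sum_{j<k}H(S_{jk})+c\sum_kH(S_{kk})\geq c\sum_jH(X_j)-\binom{c+1}2\Big(\sum_jH(X_j)-H(X)\Big),
\end{align}
which is \eqref{repaireq}. \qed

\begin{thebibliography}{10}

\bibitem{original}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
\newblock Private information retrieval.
\newblock {\em Journal of the ACM}, 45(6):965--981, 1998.

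\bibitem{PIR}
H.~Sun and S.~A. Jafar.
\newblock The capacity of private information retrieval.
\newblock {\em IEEE Transactions on Information Theory}, 63(7):4075--4088, 2017.

\bibitem{DIR}
S.~Vithana and S.~Ulukus.
\newblock Deceptive information retrieval.
\newblock {\em Entropy}, 26(3):244, 2024. arXiv:2307.04727.

\bibitem{sideinfo}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El Rouayheb, and A.~Sprintson.
\newblock Private information retrieval with side information.
\newblock {\em IEEE Transactions on Information Theory}, 66(4):2032--2043, 2020.

\bibitem{cache}
Y.-P. Wei, K.~Banawan, and S.~Ulukus.
\newblock Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching.
\newblock {\em IEEE Transactions on Information Theory}, 65(5):3215--3232, 2019.

\bibitem{updating}
B.~Herren, A.~Arafa, and K.~Banawan.
\newblock Download cost of private updating.
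\newblock arXiv:2102.13094, 2021.

\bibitem{offline}
H.~Corrigan-Gibbs and D.~Kogan.
\newblock Private information retrieval with sublinear online time.
\newblock In {\em EUROCRYPT}, 2020.

\bibitem{incremental}
Y.~Ma, K.~Zhong, T.~Rabin, and S.~Angel.
\newblock Incremental offline/online {PIR}.
\newblock In {\em USENIX Security}, 2022.

\bibitem{yeo}
K.~Yeo.
\newblock Lower bounds for (batch) {PIR} with private preprocessing.
\newblock In {\em EUROCRYPT}, 2023.

\bibitem{forgery}
D.~Rebollo-Monedero, J.~Parra-Arnau, and J.~Forn\'e.
\newblock An information-theoretic privacy criterion for query forgery in information retrieval.
\newblock arXiv:1111.4045, 2011.

\bibitem{toledo}
R.~R. Toledo, G.~Danezis, and I.~Goldberg.
\newblock Lower-cost $\epsilon$-private information retrieval.
\newblock arXiv:1604.00223, 2016.

\bibitem{PK}
N.~Prakash and M.~N. Krishnan.
\newblock The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$.
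\newblock In {\em IEEE ISIT}, 2015. arXiv:1501.03983.

\bibitem{Tian}
C.~Tian.
\newblock Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes.
\newblock arXiv:2611.40189, 2026.

\bibitem{ChanYeung}
T.~H. Chan and R.~W. Yeung.
\newblock On a relation between information inequalities and group theory.
\newblock {\em IEEE Transactions on Information Theory}, 48(7):1992--1995, 2002.

\bibitem{Ahlswede}
R.~Ahlswede.
\newblock Coloring hypergraphs: A new approach to multi-user source coding, {II}.
\newblock {\em Journal of Combinatorics, Information and System Sciences}, 5(3):220--268, 1980.

\end{thebibliography}

\end{document}
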